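# DUEL: An Order-Optimal Rewrite-Robust Watermark via Matrix Factorization for LLM-Agent Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A reseller can remove any watermark from an agent's log by making the log say nothing. We ask how much a laundered log can still say. Let an arbitrary matrix $u(b,y)$ score how well a released record $y$ describes an executed action $b$. We show that on $n$ decisions, at error level $\alpha\le0.01$, the fidelity that can escape the best distortion-free, model-agnostic watermark is

$$\min_v\Big\{\gamma_2(v)\sqrt{n\ln(1/\alpha)}+n\,\|u-v\|_\circ\Big\}$$

up to absolute constants. Here $\gamma_2$ is the factorization norm, and $\|\cdot\|_\circ$ is the entrywise maximum norm modulo column shifts. The upper bound is attained by DUEL, a sampler that draws two candidate actions per decision. The lower bound holds for every key, sampler and detector.

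We also determine the corresponding limit for the exponential race used by TRACE, which can need exponentially more decisions than DUEL. Finally, we let the reseller drop $d$ whole decisions as well. For exact-name and category fidelities, one position-derived key is then within a factor $O(\log 2d)$ of every distortion-free scheme.

## 1 Introduction

When an agent is resold, the evidence of its origin is a log that the reseller controls. Gao et al. [1] formalize this threat and propose TRACE. Its *selection channel* marks which action the agent takes, and its *tally channel* marks how many records each decision produces. Rewriting attacks the first channel and deletion attacks the second. Their joint-erasure theorem shows that silencing both requires skeleton edits and, for oblivious attacks, corrupting a constant fraction of the decisions.

That theorem counts altered records, but an altered record need not be a useless one. A reseller can replace a tool's name by its category, report only whether an argument exceeded a threshold, or show one attribute of a call. Every record then changes, every record is true, and the log may still be worth selling. Once the redundant records are stripped too, any attribution must come from these descriptions. This raises our question:

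> *For a given notion of faithful description, how faithful can a log be while escaping the best possible watermark?*

One might expect that a log revealing a bit about every decision can always be attributed quickly. This holds if the verifier knows the agent's action distributions (Remark 3.3). TRACE's verifier does not know them. For such a verifier we find that some faithful descriptions give attribution in $O(\ln(1/\alpha))$ decisions, while others need arbitrarily many.

**Our approach.** We factor the fidelity as $u(b,y)\approx\langle a_b,e_y\rangle$. We then couple each action to a Gaussian key whose conditional mean is proportional to the centered vector $a_b$. The expected detection score of *any* rewritten log becomes a fixed multiple of its fidelity. Conversely, a dual certificate that no short factorization exists can be read as an agent and a rewriting attack that defeat every scheme.

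**Contributions.**

- We determine the laundering limit of every fidelity matrix, at every length, up to absolute constants (Theorem 5.1). For Boolean fidelities, bounded attribution length is equivalent to bounded randomized communication complexity (Corollary 5.2).
- We determine the limit of the exponential race under its best detector (Theorem 5.3).
- We bound the effect of combining rewriting with the deletion of whole decisions (Theorem 5.4).
- We compute the rates for five natural ways of describing an action (Section 6).

## 2 Related Work

**Watermarks that survive rewriting.** TRACE's sampler is the exponential race of Aaronson [2] and Kuditipudi et al. [3]. The latter also align a position-indexed key to edited text. Recent schemes move the mark to a semantic representation. Ji et al. [4] mark clusters of agent actions. Yossef, Patashnik and Zamir [5] run a distortion-free race on locality-sensitive hash codes and compute the probability that an edit preserves the code. SemField [6] scores sentence embeddings linearly against a Gaussian key. These works analyze particular constructions for a given embedding, without a matching converse over all schemes. DUEL combines a linear score of SemField's kind with a two-candidate comparison, as in one round of tournament sampling [7].

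**Limits of watermarking.** Huang et al. [8] and Lattimore [9] prove limits for model-agnostic detection of unedited output. Moulin and O'Sullivan [10] compute hiding capacities under general distortion constraints for a known source. Zhang et al. [11] show that quality and perturbation oracles suffice for removal. Francati et al. [12] prove the sharp substitution threshold $1-1/q$ for $q$-ary tamper-detection codes. To our knowledge, no earlier result characterizes model-agnostic robustness for a general fidelity.

**Factorization norms.** The closest mathematical precedent is due to Edmonds, Nikolov and Ullman [13]. They characterize non-interactive locally private query answering by approximate $\gamma_2$, up to logarithmic factors. We follow their plan of a factorization mechanism matched by hard instances built from a dual solution. Our sampling rule is related to the hemisphere randomizer of Duchi, Jordan and Wainwright [14].

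Local randomizers act independently, whereas a watermark may correlate all its decisions through the key. We handle this by tensorizing an operator norm, as in the direct product theorem for discrepancy [15]. The link between $\gamma_2$ and communication is due to Linial and Shraibman [16].

**Unpredictable paths.** Our deletion attack adapts the multiscale paths of Benjamini, Pemantle and Peres [17] and Häggström and Mossel [18]. Arias-Castro et al. [19] used such paths for detection lower bounds.

## 3 Problem Formulation and Threat Model

### 3.1 Trajectories and Fidelity

Let $B$ be a finite action set. At decision $i=1,\dots,n$, an *agent* forms a distribution $P_i$ on $B$ and executes an action $b_i$. The distribution may depend arbitrarily on earlier actions and on randomness of the agent and its environment. The trajectory $\tau$ comprises all distributions, actions and observations.

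Let $\mathcal Y$ be a finite set of records containing a blank $\bot$. A *fidelity* is a matrix $u:B\times\mathcal Y\to\mathbb R$ with $u(\cdot,\bot)=0$.

**Definition 3.1 (Retained fidelity).** A released log $(y_1,\dots,y_n)$ retains

$$F=F_u:=\sum_{i=1}^n\Big(u(b_i,y_i)-\sum_bP_i[b]\,u(b,y_i)\Big).$$

Thus $F$ measures how much better the log describes the executed actions than fresh draws from the same distributions. A record that fits every action equally well earns nothing.

### 3.2 Threat Model

**Provider.** A *scheme* $\Pi$ consists of a random key $K$, a keyed sampler, and a detector $D(K,y_1,\dots,y_n)\in\{0,1\}$. The key is independent of the agent's and environment's randomness. The scheme may depend on $u$, $n$ and $\alpha$. We require:

- *Distortion-freeness:* for every agent, the law of $\tau$ averaged over the key is its unwatermarked law.
- *Level $\alpha$:* $\Pr_K[D(K,y)=1]\le\alpha$ for every fixed log $y$.

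The detector is model-agnostic: it knows $B$, but it sees neither the $P_i$ nor an unedited copy of the log. As in [1], we idealize keyed pseudorandomness as true randomness and let the verifier know the task identifier. Each task can therefore use a fresh key.

**Reseller.** A *reseller* is any randomized map from $\tau$ to $\mathcal Y^n$. It knows the scheme and may read the whole trajectory before editing. It has no further access to the key.

We model the log after redundant records have been stripped, with one record per decision. The deletion attack of [1] removes only observation records, so it preserves the index $i$. Deletion of decisions is treated in Section 5.3.

**Definition 3.2 (Laundering limit).** Let $\Delta(\Pi)$ be the infimum of all $\Delta\ge0$ such that

$$\Pr[F>\Delta\text{ and }D=0]\le\alpha$$

for every agent and every reseller. Put $\Delta^*:=\inf_\Pi\Delta(\Pi)$.

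### 3.3 The Factorization Functional

For a matrix $v$, define

$$\gamma_2(v):=\min\big\{\max_y\|e_y\|_2:\ v(b,y)=\langle a_b,e_y\rangle,\ \|a_b\|_2\le1\big\},$$

$$\|v\|_\circ:=\min_{c\in\mathbb R^{\mathcal Y}}\max_{b,y}|v(b,y)-c(y)|.$$

Our central quantity, computable by semidefinite programming, is

$$\Phi(t):=\min_v\{t\,\gamma_2(v)+\|u-v\|_\circ\}.$$

Column shifts cancel in Definition 3.1, so

$$|F_u-F_v|\le2n\|u-v\|_\circ.\tag{1}$$

Throughout, $0<\alpha\le0.01$, $L:=\ln(1/\alpha)$ and $\kappa:=\sqrt{L/n}$. We write $\omega:=2\|u\|_\circ$ for the largest range of a column of $u$, and assume $\omega>0$.

**Remark 3.3 (A verifier who knows the agent).** A verifier given the $P_i$ could replay the race, recover the $b_i$, and flag when $F>\omega\sqrt{nL/2}$. Hoeffding's inequality gives level $\alpha$. The factorization norm below is therefore the cost of not knowing the $P_i$.

## 4 The DUEL Scheme

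Fix $v(b,y)=\langle a_b,e_y\rangle$ with $\|a_b\|\le1$ and $\|e_y\|\le\Gamma:=\gamma_2(v)$. The key consists of independent standard Gaussian vectors $G_1,\dots,G_n$.

**Embedding.** At decision $i$, draw $x,x'$ independently from $P_i$ and put $h=(a_x-a_{x'})/2$. Execute $x$ with probability

$$\tfrac12\big(1+\|h\|\operatorname{sign}\langle G_i,h\rangle\big),$$

and execute $x'$ otherwise.

**Detection.** Flag the log if

$$X:=\sum_i\langle G_i,e_{y_i}\rangle>\Gamma\sqrt{2nL}.$$

The sampler needs only two black-box draws per decision and appends no records.

**Proposition 4.1 (The score tracks fidelity).** *DUEL is distortion-free and has level $\alpha$. For every agent and reseller,*

$$\mathbb E[X\mid\tau,y]=\frac{F_v}{\sqrt{2\pi}}.$$

*Moreover, $\Delta(\mathrm{DUEL})\le9\Gamma\sqrt{nL}+2n\|u-v\|_\circ$.*

The identity holds after conditioning on everything the reseller sees and does. Adaptive targeting therefore needs no separate treatment.

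## 5 Theoretical Analysis

This section states the results. All proofs are in Appendix A.

### 5.1 The Laundering Limit

**Theorem 5.1 (Factorization law).** *For every fidelity $u$ and every $n\ge1$,*

$$\frac{n\,\Phi(\kappa)}{34}\le\Delta^*\le9\,n\,\Phi(\kappa).$$

*DUEL attains the upper bound. The lower bound uses only agents that choose uniformly between two actions at each step. It holds even if the sampler sees all the $P_i$ in advance.*

> **Takeaway.** One matrix norm decides which rewrites a watermark can survive. Content hashing, superposed channels and coding across decisions improve on DUEL's limit by at most a constant factor.

Write $\gamma_2^\eta(u):=\min\{\gamma_2(v):\|u-v\|_\circ\le\eta\}$.

**Corollary 5.2 (Attribution length).** *For $\Delta^*\le\delta n$, it is sufficient that*

$$n\ge\big(18\,\gamma_2^{\delta/4}(u)/\delta\big)^2L,$$

*and it is necessary that*

$$n\ge\big(\gamma_2^{34\delta}(u)/(34\delta)\big)^2L.$$

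*In particular, the following are equivalent for a family of $0/1$ fidelities:*

1. *For all fixed $\delta>0$ and $\alpha$, some length $n$ gives $\Delta^*\le\delta n$ throughout the family.*
2. *The family has bounded public-coin randomized communication complexity.*

### 5.2 The Limit of the Exponential Race

TRACE executes $\arg\min_bE_{i,b}/P_i[b]$, where the $E_{i,b}$ are keyed $\mathrm{Exp}(1)$ clocks. We take the clocks to be fresh at every decision, which makes the race distortion-free on whole trajectories. Let $\Delta^{\rm race}$ be the infimum of $\Delta(\Pi)$ over all level-$\alpha$ detectors for this sampler. Define

$$\Psi(t):=\max_y\min_{v\in\mathbb R^B}\{t\|v\|_2+\|u(\cdot,y)-v\|_\circ\}.$$

**Theorem 5.3 (Column law).** *For every $u$ and $n$,*

$$\frac{n\,\Psi(\kappa)}{17}\le\Delta^{\rm race}\le8\,n\,\Psi(\kappa).$$

> **Takeaway.** The race behaves like the factorization that makes all actions orthogonal. A record that fits $k$ actions and excludes $k$ others costs it a factor $k$ in length, whatever the detector.

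### 5.3 Rewriting Combined with Dropped Decisions

Now let the reseller also remove up to $d$ decisions without leaving placeholders. Removed decisions contribute zero to $F$. The detector knows $n$ and $d$, and must have level $\alpha$ on every fixed log of length at least $n-d$. Write $\Delta_d^*$ for the resulting limit.

**Theorem 5.4 (Joint erasure).** *There is an absolute constant $C$ such that, for $1\le d\le n/2$,*

$$\max\Big\{\frac{n\Phi(\kappa)}{34},\ \frac{\omega\sqrt{nd}}{68(1+\log_2d)}\Big\}\le\Delta_d^*\le C\,n\,\Phi\Big(\sqrt{\tfrac{L+d}{n}}\Big).$$

*The upper bound is attained by DUEL with its score maximized over alignments.*

For $d\le L$, the bounds match up to constants for every fidelity. If $\gamma_2(u)=O(\omega)$ and $L\le n$, they give $\Delta_d^*=\omega\sqrt{n(L+d)}$ up to a factor $O(\log2d)$. This case includes exact names, categories, and cosine similarities with $\omega=\Omega(1)$.

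> **Takeaway.** For these fidelities, a dropped decision is worth about one nat to the reseller, up to logarithms. A single position key handles deletion and rewriting together, and content keys can improve its limit by at most a logarithmic factor.

## 6 Worked Examples

In each row below, $u(b,y)$ is $1$ if the record is true of the action and $0$ otherwise, and $N=|B|$. For $\delta$ below an absolute constant, reaching $\Delta\le\delta n$ takes $\Theta(L/\delta^2)$ times the tabulated number of decisions. Appendix A.6 verifies the entries.

| The record states | Best scheme (DUEL) | Race, best detector |
|---|---|---|
| the action's name | $1$ | $1$ |
| which of two equal-sized categories contains it | $1$ | $N$ |
| "$b\ge y$", for $b\in\{1,\dots,N\}$ | $\log^2N$ | $N$ |
| a list of $k\le N/2$ names containing it | $k$ | $k$ |
| one coordinate of $b\in\{\pm1\}^k$ | $k$ | $2^k$ |

The last row bears on the proposal in [1] to spread attribution over complementary invariants. Suppose the reseller must preserve one of $k$ attributes at each step, but may choose which. Then a single key protects all of them at a cost linear in $k$, and no superposition of channels does better.

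The attack for that row is simple. At each step the agent chooses between a random $x\in\{\pm1\}^k$ and $-x$. The reseller publishes one random coordinate of the executed action, which requires no knowledge of $P_i$. Every record is true, and $F=n/2$. Yet every scheme flags this log with probability at most

$$\sqrt{\alpha(1+1/k)^n}.\tag{2}$$

The bound also covers biased samplers, provided they execute one of the two supported actions.

## 7 Conclusion

The fidelity that a reseller can launder is determined, up to constants, by a trade-off between factorization norm and approximation error. A two-candidate Gaussian sampler attains it. The exponential race obeys a different law, which can be exponentially worse.

The results are worst-case over agents, so a particular agent may be easier to attribute. The general lower bound lets the reseller know the $P_i$. The fidelity must be fixed in advance, and we do not treat detector queries, insertions or reordering. For $d\gg L$, Theorem 5.4 leaves a logarithmic gap when $\gamma_2(u)=O(\omega)$ and may leave a larger one otherwise. We have not optimized constants or run experiments.

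## Appendix A: Supporting Theory and Proofs

For a sign vector $z$ and an index set $T$, write $z_T=\prod_{i\in T}z_i$. For a matrix $w$, let $\|w\|_1$ be the sum of its absolute entries, and let

$$\gamma_2^*(w)=\max\Big\{\sum_{b,y}w(b,y)\langle a_b,e_y\rangle:\ \|a_b\|,\|e_y\|\le1\Big\}$$

be the norm dual to $\gamma_2$.

### A.1 Proof of Proposition 4.1

Put $s_{bb'}(g)=\|h\|\operatorname{sign}\langle g,h\rangle$ for $h=(a_b-a_{b'})/2$. This function is odd in $g$, bounded by $1$, and antisymmetric in $(b,b')$. Let $\phi$ be the standard Gaussian density. Given the past, the executed candidate, the discarded candidate and $G_i$ have joint density

$$P_i[b]\,P_i[b']\,(1+s_{bb'}(g))\,\phi(g).$$

Integrating out $g$ and $b'$ gives $b_i\sim P_i$, which proves distortion-freeness. For a fixed log, $X$ is a centered Gaussian of variance at most $n\Gamma^2$, which proves level $\alpha$.

The key $G_i$ affects the trajectory only through $b_i$. So, given $\tau$, the $G_i$ are independent with densities $(1+s_i)\phi$, where $s_i=\sum_{b'}P_i[b']s_{b_ib'}$. Conditioning further on the released log changes nothing, since the reseller has no other access to the key. As $\int g\,s_{bb'}(g)\phi(g)\,dg=\sqrt{2/\pi}\,h$,

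$$\mathbb E[G_i\mid\tau,y]=\frac1{\sqrt{2\pi}}\Big(a_{b_i}-\sum_bP_i[b]a_b\Big).$$

Taking inner products with $e_{y_i}$ and summing gives the identity.

Continue to condition on $(\tau,y)$, and let $Z=\langle G_i,e_{y_i}\rangle$. Jensen's inequality and the arithmetic–geometric mean inequality give

$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb Ee^{\lambda Z}\,\mathbb Ee^{-\lambda Z}\le(\mathbb E\cosh\lambda Z)^2\le e^{\lambda^2\Gamma^2}.$$

The last step holds because $\cosh$ is even and $s_i$ is odd, so the expectation equals its Gaussian value. By Chernoff's bound,

$$\Pr\Big[X<\frac{F_v}{\sqrt{2\pi}}-2\Gamma\sqrt{nL}\ \Big|\ \tau,y\Big]\le\alpha.\tag{3}$$

Since $\sqrt{2\pi}(2+\sqrt2)<9$, a log with $F_v>9\Gamma\sqrt{nL}$ is missed with conditional probability at most $\alpha$. Inequality (1) completes the proof. ∎

### A.2 Three Lemmas

The first lemma converts expected fidelity into a bound on the laundering limit.

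**Lemma A.1.** *Suppose that against a scheme $\Pi$, some agent and reseller achieve $\Pr[D=1]\le0.4$ and $\operatorname{Var}F\le n\omega^2/4$. Then $\Delta(\Pi)\ge\mathbb EF/3$. The same holds in the model with deletions.*

*Proof.* Let $s=\omega\sqrt n/2$. Cantelli's inequality gives $\Pr[F>\mathbb EF-s]\ge1/2$. As $1/2-0.4>\alpha$, we get $\Delta(\Pi)\ge\mathbb EF-s$.

Next choose $x,x',y$ with $u(x,y)-u(x',y)=\omega$. Consider the agent that is always uniform on $\{x,x'\}$ and the reseller that always releases $y$. This log is flagged with probability at most $\alpha$. Its fidelity is $\omega/2$ times a sum $M$ of $n$ independent fair signs. Since $\mathbb EM^4\le3n^2$, the Paley–Zygmund inequality and symmetry give

$$\Pr[M\ge\sqrt n/2]\ge3/32>2\alpha.$$

Hence $\Delta(\Pi)\ge s/2$. Combining the two bounds gives $\mathbb EF\le\Delta(\Pi)+s\le3\Delta(\Pi)$. ∎

The second lemma controls an arbitrary sampler. In its applications, $S_i$ specifies the two available actions, $\varepsilon_i$ is the sampler's choice, and $(R_i,\sigma_i)$ is the reseller's randomness.

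**Lemma A.2 (Masking).** *Let $(S_i,R_i,\sigma_i)$, $i\le n$, be i.i.d. finite-valued triples independent of $K$, with $\sigma_i\in\{\pm1\}$. Suppose that for all functions $f,g$,*

$$|\mathbb E[\sigma_1f(S_1)g(R_1)]|\le t\,\|f(S_1)\|_{L^2}\|g(R_1)\|_{L^2}.\tag{4}$$

*Let $\varepsilon\in\{\pm1\}^n$ be any function of $K$, $(S_i)_{i\le n}$ and independent coins, and put $Z_i=\sigma_i\varepsilon_i$. If the released log is a function of $(R,Z)$, then*

$$\Pr[D=1]\le\sqrt{\alpha(1+t^2)^n}.$$

*Proof.* Let $\nu$ be the law of $R$ paired with an independent uniform sign vector. Given $K=k$, the pair $(R,Z)$ has density

$$\Lambda_k(r,z)=\sum_{T\subseteq[n]}z_T\,c_T(r),\qquad c_T(r)=\mathbb E[Z_T\mid K=k,R=r],$$

with respect to $\nu$.

Define operators $\mathcal Af=\mathbb E[\sigma_1f(S_1)\mid R_1]$ and $\mathcal Mf=\mathbb E[f(S_1)\mid R_1]$ between the corresponding $L^2$ spaces. Their norms are at most $t$ and $1$. Put $f_T(s)=\mathbb E[\varepsilon_T\mid K=k,S=s]$, so that $|f_T|\le1$. Given $(K,S)$, the vector $\varepsilon$ is independent of $(R,\sigma)$. Therefore

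$$c_T=\mathbb E[\sigma_Tf_T(S)\mid R]=\big(\mathcal A^{\otimes T}\otimes\mathcal M^{\otimes T^c}\big)f_T.$$

Operator norms on Hilbert spaces multiply under tensor products, so $\|c_T\|_{L^2}\le t^{|T|}$. Parseval's identity gives $\mathbb E_\nu\Lambda_k^2\le(1+t^2)^n$. The law $\nu$ does not depend on the key, so $\mathbb E_K\mathbb E_\nu D\le\alpha$. Now apply Cauchy–Schwarz to $\Pr[D=1]=\mathbb E_K\mathbb E_\nu[\Lambda_KD]$. ∎

The third lemma is the standard weighted form of $\gamma_2^*$. We include its proof.

**Lemma A.3.** *If $\gamma_2^*(w)\le t$, there are probability vectors $p$ on the rows and $q$ on the columns such that $|f^\top wg|\le t\|f\|_{L^2(p)}\|g\|_{L^2(q)}$ for all $f,g$.*

*Proof.* Let $Q$ be positive semidefinite, of trace at most one, and indexed by the rows and columns together. Since $Q$ is a Gram matrix,

$$\sum_{b,y}w(b,y)Q_{by}\le\frac t2\big(\max_bQ_{bb}+\max_yQ_{yy}\big).$$

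By the minimax theorem, a single pair $(p,q)$ satisfies

$$\sum_{b,y}w(b,y)Q_{by}\le\frac t2\Big(\sum_bp_bQ_{bb}+\sum_yq_yQ_{yy}\Big)$$

for all such $Q$. Take $Q$ proportional to the outer product of $(\lambda f,\pm g/\lambda)$ with itself, and optimize over $\lambda>0$. ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.2

The upper bound is Proposition 4.1 applied to a minimizer of $\Phi(\kappa)$. We prove the lower bound.

**The certificate.** Put $t=\kappa/\sqrt2$. Fix $b_0\in B$, and let $u_0(b,y)=u(b,y)-u(b_0,y)$ on $(B\setminus\{b_0\})\times\mathcal Y$. The infimal convolution of two norms has the maximum of their duals as its dual norm. Hence there is a matrix $w$ with $\|w\|_1\le1$, $\gamma_2^*(w)\le t$, and

$$\langle w,u_0\rangle=\min_v\Big\{t\gamma_2(v)+\max_{b,y}|u_0(b,y)-v(b,y)|\Big\}\ge\Phi(t)\ge\frac{\Phi(\kappa)}{\sqrt2}.$$

For the first inequality, extend $v$ by a zero row at $b_0$ and use the column shift $c=u(b_0,\cdot)$.

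**The distribution.** Take $p,q$ from Lemma A.3, and generate $(S,R,\sigma)$ as follows.

- With probability $\|w\|_1/2$, draw $(S,R)$ proportionally to $|w|$ and set $\sigma=\operatorname{sign}w(S,R)$.
- Otherwise, draw $(S,R)\sim p\otimes q$ and let $\sigma$ be an independent fair sign.

Then $\mathbb E[\sigma f(S)g(R)]=\frac12f^\top wg$. The marginals of $S$ and $R$ dominate $p/2$ and $q/2$, so Lemma A.3 implies (4).

**The attack.** At step $i$, the environment draws an independent copy $S_i$ of $S$, and $P_i$ is uniform on $\{S_i,b_0\}$. Let $\varepsilon_i=1$ if $b_i=S_i$, and $\varepsilon_i=-1$ otherwise. The reseller draws $(R_i,\sigma_i)$ from its conditional law given $S_i$. It releases $R_i$ if $\sigma_i\varepsilon_i=1$, and $\bot$ otherwise. By Lemma A.2,

$$\Pr[D=1]\le\sqrt{\alpha e^{L/2}}=\alpha^{1/4}<0.4.$$

**The fidelity.** Step $i$ contributes

$$\frac{\varepsilon_i}2\,u_0(S_i,R_i)\cdot\frac{1+\sigma_i\varepsilon_i}2=\frac{\varepsilon_i+\sigma_i}4\,u_0(S_i,R_i).\tag{5}$$

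By distortion-freeness, once we average over the key, the $\varepsilon_i$ are independent fair signs, independent of all the triples. The terms (5) are therefore i.i.d., bounded by $\omega/2$ in absolute value, and of mean $\langle w,u_0\rangle/8$. Lemma A.1 yields

$$\Delta(\Pi)\ge\frac{n\Phi(\kappa)}{24\sqrt2}\ge\frac{n\Phi(\kappa)}{34}.\qquad∎$$

*Proof of Corollary 5.2.* Sufficiency follows from Proposition 4.1. If $\Delta^*\le\delta n$, then $\Phi(\kappa)\le34\delta$. A minimizer of $\Phi(\kappa)$ then shows $\kappa\,\gamma_2^{34\delta}(u)\le34\delta$, which is the necessary condition.

Condition 1 is thus equivalent to boundedness of $\gamma_2^\eta$ over the family for each $\eta>0$. The rest is the known argument relating $\gamma_2$ to communication [16]. A protocol of bounded cost can be repeated to reach error $\eta$. A public-coin protocol of cost $c$ has an acceptance matrix with $\gamma_2\le2^c$, because that matrix is an average of sums of at most $2^c$ rectangles.

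Conversely, suppose $\gamma_2^{1/3}(u)\le\Gamma$. The column shift has entries at most $\Gamma+2$ in absolute value. So $u$ is entrywise within $1/3$ of a matrix with $\gamma_2\le2\Gamma+2$. Rescale its factor vectors and pad them to unit length. The players can estimate the angle between their vectors to the required accuracy by comparing signs on $O((\Gamma+1)^2)$ shared random hyperplanes. ∎

### A.4 Proof of Theorem 5.3

**Upper bound.** If $L>n$, then $\Psi(\kappa)\ge\omega/2$, and the bound follows from $F\le n\omega$. Assume $L\le n$. Let each column $v(\cdot,y)$ attain the minimum in the definition of $\Psi(\kappa)$, and put $\rho=\max_y\|v(\cdot,y)\|_2$. Both $\kappa\rho$ and $\|u-v\|_\circ$ are at most $\Psi(\kappa)$.

We use the following sub-gamma bound [20, §2.4]. If the $E_j$ are independent $\mathrm{Exp}(1)$ variables, $\sum c_j^2\le V$ and $|c_j|\le\rho$, then

$$\Pr\Big[\sum c_j(E_j-1)>\sqrt{2VL}+\rho L\Big]\le e^{-L}.\tag{6}$$

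Flag the log when

$$X:=\sum_{i,b}v(b,y_i)(1-E_{i,b})>\rho(\sqrt{2nL}+L).$$

By (6), this test has level $\alpha$.

By memorylessness, given $\tau$ the clocks can be written as

$$E_{i,b}=P_i[b]\,T_i+\mathbf 1[b\ne b_i]\,E'_{i,b},$$

where all the $T_i$ and $E'_{i,b}$ are independent $\mathrm{Exp}(1)$ variables. With $\bar v_i=\sum_bP_i[b]v(b,y_i)$, this gives

$$X=F_v+\sum_i\Big(\bar v_i(1-T_i)+\sum_{b\ne b_i}v(b,y_i)(1-E'_{i,b})\Big).$$

Apply (6) given $(\tau,y)$, with $V=2n\rho^2$. With probability at least $1-\alpha$, we have $X\ge F_v-\rho(2\sqrt{nL}+L)$. So a log with $F_v>6\rho\sqrt{nL}$ is missed with conditional probability at most $\alpha$. By (1), $\Delta^{\rm race}\le8n\Psi(\kappa)$.

**Lower bound.** Put $t=\kappa/\sqrt2$. By norm duality, there are a record $y$ and a vector $w\in\mathbb R^B$ with

$$\sum_bw(b)=0,\qquad\|w\|_1\le1,\qquad\|w\|_2\le t,\qquad\langle w,u(\cdot,y)\rangle=\Psi(t).$$

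The positive and negative parts $w_\pm$ have a common mass $\beta\in(0,1/2]$.

At each step, draw $x\sim w_+/\beta$ and $x'\sim w_-/\beta$ independently, and let the agent be uniform on $\{x,x'\}$. The race executes $x$ exactly when $\varepsilon_i:=\operatorname{sign}(E_{i,x'}-E_{i,x})$ equals $1$. The reseller draws an independent sign $\sigma_i$ of mean $\beta$. It releases $y$ if $Z_i:=\sigma_i\varepsilon_i=1$, and $\bot$ otherwise.

Given the key, the $Z_i$ are independent with means $\mu_i=\beta\,\mathbb E[\varepsilon_i\mid K]$. Two pairs with no common action give independent fair signs. Hence $\mathbb E\mu_i^2$ is at most $\beta^2$ times the probability that two independent pairs share an action:

$$\mathbb E\mu_i^2\le\|w_+\|_2^2+\|w_-\|_2^2\le t^2.$$

Given the key, $Z$ has density $\prod_i(1+\mu_iz_i)$ with respect to uniform signs. The $\mu_i$ are independent, so the second moment of this density, averaged over the key, is at most $(1+t^2)^n$. Cauchy–Schwarz gives $\Pr[D=1]\le\alpha^{1/4}$.

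As in (5), step $i$ contributes $(\varepsilon_i+\sigma_i)(u(x,y)-u(x',y))/4$. These terms are i.i.d., bounded by $\omega/2$, and of mean $\Psi(t)/4$. Lemma A.1 gives

$$\Delta^{\rm race}\ge\frac{n\Psi(\kappa)}{12\sqrt2}\ge\frac{n\Psi(\kappa)}{17}.\qquad∎$$

### A.5 Proof of Theorem 5.4

For a released log of length $m\ge n-d$, an *alignment* is a map $\pi(s)=s+J_s$ on $[m]$, where $J$ is nondecreasing with values in $\{0,\dots,n-m\}$.

**Upper bound.** Put $X_\pi=\sum_s\langle G_{\pi(s)},e_{y_s}\rangle$. For a fixed log, this is a centered Gaussian process with variances at most $n\Gamma^2$. If $\pi$ and $\pi'$ differ in $\ell$ places, then $\|X_\pi-X_{\pi'}\|_{L^2}\le2\Gamma\sqrt\ell$.

For an integer $M\ge1$, cut $[m]$ into consecutive blocks of length $\lceil m/(Md)\rceil$, the last possibly shorter. Replace $J$ on each block by its first value there. Since $J$ has at most $d$ jumps, this changes at most $m/M$ entries. There are at most $\binom{Md+d}{d}\le(e(M+1))^d$ resulting alignments, and they form a net of radius $2\Gamma\sqrt{n/M}$.

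Dudley's inequality bounds the expected maximum of a centered Gaussian process by an absolute constant times the integral of the square root of its metric entropy [20, Ch. 13]. Hence

$$\mathbb E\max_\pi X_\pi\le C_0\Gamma\sqrt{nd}\int_0^1\sqrt{1+\ln(2+r^{-2})}\,dr=:C_1\Gamma\sqrt{nd}.$$

The maximum is a $\Gamma\sqrt n$-Lipschitz function of the key. By Gaussian concentration, the test

$$\max_\pi X_\pi>C_1\Gamma\sqrt{nd}+\Gamma\sqrt{2nL}$$

has level $\alpha$. On a watermarked log, the maximum is at least the score of the true alignment. That score satisfies (3), with the sum restricted to the retained decisions and the conditioning extended to the alignment. Thus

$$\Delta_d^*\le C\,\gamma_2(v)\sqrt{n(L+d)}+2n\|u-v\|_\circ.$$

Minimizing over $v$ proves the upper bound.

**Lower bound.** The first term comes from Theorem 5.1. For the second, put

$$m=n-d,\qquad h=1+\log_2d,\qquad W=\frac d{mh},\qquad t^2=\frac d{16mh^2}.$$

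*Step 1: a random alignment.* Consider the dyadic intervals $I=(a2^j,(a+1)2^j]$ that meet $[m]$ and satisfy $m/d\le2^j\le m$. There are at most $h$ such scales. Give each interval an independent $U_I$, uniform on $[0,W]$, and set

$$J_s=\Big\lfloor\sum_IU_I\,|I\cap[s]|\Big\rfloor.$$

This sequence is nondecreasing and at most $Whm=d$, so it defines an alignment $\pi$.

Fix $T=\{s_1<\dots<s_k\}\subseteq[m]$, with gaps $g_a=s_a-s_{a-1}$ and $s_0=0$. Define $\psi(g)=1$ for $g<4m/d$, and $\psi(g)=4/(Wg)$ otherwise. We claim that for every set $A$,

$$\Pr[\pi(T)=A]\le\prod_{a=1}^k\psi(g_a).\tag{7}$$

If $g_a\ge4m/d$, then $(s_{a-1},s_a]$ contains a dyadic interval $I_a$ with length in $(g_a/4,g_a/2]$, and this is one of our intervals. Condition on all variables except the $U_{I_a}$, and reveal those in order. The value $J_{s_a}$ does not depend on the later ones. It equals a prescribed integer only if $U_{I_a}$ falls in an interval of length $1/|I_a|$, which has probability at most $4/(Wg_a)$. This proves (7).

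We also have

$$\sum_{g=1}^m\psi(g)\le\frac{4m}d+\frac4W(1+\ln d)\le\frac{8mh^2}d=\frac1{2t^2}.\tag{8}$$

*Step 2: the attack.* Choose $x,x',y$ with $u(x,y)-u(x',y)=\omega$. The agent is always uniform on $\{x,x'\}$. Let $\varepsilon_i=1$ if it executes $x$, and $\varepsilon_i=-1$ otherwise. By distortion-freeness, $\varepsilon$ is uniform on $\{\pm1\}^n$.

The reseller independently draws $\pi$ and i.i.d. signs $\sigma_1,\dots,\sigma_m$ of mean $t$. It keeps the decisions $\pi(1),\dots,\pi(m)$. For the $s$-th of these, it releases $y$ if $Z_s:=\sigma_s\varepsilon_{\pi(s)}=1$, and $\bot$ otherwise.

*Step 3: detection.* Given $K$, the density $\Lambda_K$ of $Z$ with respect to uniform signs has Fourier coefficients

$$\mathbb E[Z_T\mid K]=t^{|T|}\,\mathbb E\Big[\sum_A\Pr[\pi(T)=A]\,\varepsilon_A\ \Big|\ K\Big].$$

The $\varepsilon_A$ are orthonormal, and conditional expectation contracts $L^2$. The mean square of this coefficient is therefore at most

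$$t^{2|T|}\sum_A\Pr[\pi(T)=A]^2\le t^{2|T|}\max_A\Pr[\pi(T)=A].$$

A set $T$ is determined by its gaps. So (7) and (8) give

$$\mathbb E_K\mathbb E_z\Lambda_K(z)^2\le\sum_{k\ge0}\Big(t^2\sum_{g=1}^m\psi(g)\Big)^k\le2.$$

By Cauchy–Schwarz, $\Pr[D=1]\le\sqrt{2\alpha}<0.4$.

*Step 4: fidelity.* As in (5), $F=\frac\omega4\sum_{s\le m}(\varepsilon_{\pi(s)}+\sigma_s)$. This is a sum of i.i.d. terms bounded by $\omega/2$, with total mean $\omega\sqrt{md}/(16h)$. Since $m\ge n/2$, Lemma A.1 gives

$$\Delta_d^*\ge\frac{\omega\sqrt{nd}}{48\sqrt2\,h}\ge\frac{\omega\sqrt{nd}}{68h}.\qquad∎$$

### A.6 Verification of the Examples

For each row of the table, we show $\Phi(t)\asymp\min\{1,t\Gamma\}$, where $\Gamma^2$ is the tabulated entry, and likewise for $\Psi$. Theorems 5.1 and 5.3 then give the stated lengths.

**The best scheme.** The upper bounds on $\Phi$ come from $v=0$ and $v=u$. For names and categories, $\gamma_2(u)\le1$. The matching lower bound is $\Phi(t)\ge\frac\omega2\min\{1,t\}$, which holds because $\gamma_2(v)\ge\|v\|_\circ$.

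For the other rows, suppose $w$ has zero column sums, $\|w\|_1=1$, $\langle w,u\rangle=1/2$ and $\gamma_2^*(w)\le1/\Gamma$. Then $1/2\le\gamma_2(v)/\Gamma+\|u-v\|_\circ$ for all $v$, so $\Phi(t)\ge\frac12\min\{1,t\Gamma\}$. If $w$ is supported on $r$ rows and $c$ columns, Cauchy–Schwarz gives $\gamma_2^*(w)\le\sqrt{rc}\,\|w\|_{\rm op}$.

- *Coordinates.* Here $u(b,(j,s))=\mathbf 1[b_j=s]$. Each row has $k$ ones, so $\gamma_2(u)\le\sqrt k$. Take $w(b,(j,+1))=b_j/(k2^k)$, and zero elsewhere. These $k$ columns are orthogonal, which gives $\gamma_2^*(w)\le1/\sqrt k$.

- *Lists.* Each nonblank column has $k$ ones, so $\gamma_2(u)\le\sqrt k$. Restrict to $2k$ actions and their $M=\binom{2k}k$ lists, and take $w=(2u-1)/(2kM)$. For a uniform balanced sign vector $z$ of length $2k$, we have $\|\mathbb Ezz^\top\|_{\rm op}=2k/(2k-1)\le2$. Thus $\|2u-1\|_{\rm op}\le\sqrt{2M}$ and $\gamma_2^*(w)\le1/\sqrt k$.

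- *Comparisons.* Decomposing rays into dyadic intervals gives $\gamma_2(u)\le1+\lceil\log_2N\rceil$. For $N\ge3$, let $m=\lfloor N/3\rfloor$, and let $H_m$ be the harmonic number. Take $w(b,y)=1/(2mH_m(b-y))$ for $m<y\le2m$ and $0<|b-y|\le m$, and zero elsewhere. This is a submatrix of a convolution operator. The classical bound $|\sum_{j\le m}\sin(j\theta)/j|\le2$ gives $\|w\|_{\rm op}\le2/(mH_m)$. Hence $\gamma_2^*(w)\le2\sqrt3/H_m$.

**The race.** Consider a $0/1$ column whose less frequent value occurs $\ell\ge1$ times. Its contribution to $\Psi(t)$ is at most $\min\{1,t\sqrt\ell\}$. For the reverse bound, put $r=\min\{1,t\sqrt{2\ell}\}$. Place weight $r/(2\ell)$ on $\ell$ ones and weight $-r/(2\ell)$ on $\ell$ zeros. This vector satisfies the dual constraints in A.4 and has value $r/2$. The largest $\ell$ in the five rows is $1$, $N/2$, $\lfloor N/2\rfloor$, $k$ and $2^{k-1}$, respectively.

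**Proof of (2).** Let $S$ be uniform on $\{\pm1\}^k$, let $R$ be an independent uniform coordinate, and put $\sigma=S_R$. Write the executed action as $\varepsilon S$, so that the released record is $(R,\sigma\varepsilon)$. The coordinate functions are orthonormal, so Bessel's inequality gives (4) with $t=1/\sqrt k$. Lemma A.2, which does not use distortion-freeness, then gives (2). ∎
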